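\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Stable phase-retrievable subspaces]{Stable phase-retrievable subspaces and a min-max theorem for frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame that is not phase-retrievable may still do phase retrieval on a subspace. For real frames, Han, Juste, Li and Sun expressed the largest dimension of such a subspace through the ranks of the two-block partitions of the frame. We prove that the singular values of these partitions govern stability. The best lower Lipschitz bound on a $k$-dimensional subspace is determined by their $k$-th singular values, up to an $\varepsilon$-loss in the dimension and in the exponent, and up to a constant depending on $\varepsilon$ alone. For $k$ proportional to the ambient dimension $n$, a random subspace satisfies such a bound. We also show that every Parseval frame does phase retrieval with a dimension-free stability constant on most subspaces of dimension $(1/2-\varepsilon)n$ in the real case and $(1/4-\varepsilon)n$ in the complex case. Both fractions are optimal. Finally, we characterize the maximal phase-retrievable subspaces of an arbitrary real frame, and answer the question of Han, Juste, Li and Sun on the length of frames with exact PR-redundancy.
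\end{abstract}
\maketitle

\section{Introduction}

Let $H$ be an $n$-dimensional Hilbert space over $\K=\R$ or $\C$. A {\it frame} for $H$ is a finite spanning sequence $\F=\{f_i\}_{i=1}^N$. We write $\Theta x=(\ip{x}{f_i})_{i=1}^N$ for its analysis operator and $f\otimes g$ for the map $x\mapsto\ip{x}{g}f$. For $\Lambda\subseteq\{1,\ldots,N\}$, let $\Theta_\Lambda x$ be $\Theta x$ with the entries outside $\Lambda$ replaced by zeros, and let
\[
S_\Lambda=\Theta_\Lambda^*\Theta_\Lambda=\sum_{i\in\Lambda}f_i\otimes f_i,\qquad S=\Theta^*\Theta .
\]
The frame has {\it upper bound one} if $S\le I$, which can be arranged by scaling, and it is {\it Parseval} if $S=I$. The eigenvalues of a self-adjoint operator $A$ are listed as $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$.

In phase retrieval one observes only the vector $|\Theta x|$ of magnitudes. At best this determines $x$ up to a unimodular factor, so errors are measured by
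\[
\rho(x,y)=\min_{|\lambda|=1}\|x-\lambda y\|.
\]
Often the frame is dictated by the application, and the magnitudes do not determine every signal. Even when they do, the stability constant can deteriorate exponentially with the dimension \cite{CCD}. One remedy is to restrict the signals to a subspace.

\begin{defi}
For a nonzero subspace $M$ of $H$, let $\omega_\F(M)$ be the largest constant $\omega$ such that
\[
\big\||\Theta x|-|\Theta y|\big\|\ge\omega\,\rho(x,y)\qquad(x,y\in M).
\]
We call $M$ a {\it PR-subspace} if $\omega_\F(M)>0$. For $1\le k\le n$ we put
\begin{align*}
\omega_k(\F)&=\sup\{\omega_\F(M):\dim M=k\},\\
\sigma_k(\F)&=\min_\Lambda\max\{\lambda_k(S_\Lambda),\lambda_k(S_{\Lambda^c})\}^{1/2}.
\end{align*}
\end{defi}

By Lemma \ref{lem-basic} below, $M$ is a PR-subspace exactly when the magnitudes distinguish the vectors of $M$ up to unimodular factors. Two relations between $\omega_k$ and $\sigma_k$ are known for real frames. The first is due to Han, Juste, Li and Sun, who introduced PR-subspaces. It extends the complement property of \cite{BCE}.

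\begin{prop}[{\cite[Theorem 3.2 and Corollary 3.4]{HJLS}}]\label{prop-HJLS}
The largest dimension of a PR-subspace of a frame $\F$ for $\R^n$ is
\[
d(\F)=\min_\Lambda\max\{\rank\Theta_\Lambda,\rank\Theta_{\Lambda^c}\},
\]
and almost every subspace of any given dimension $k\le d(\F)$ is a PR-subspace. In particular, $\omega_k(\F)>0$ if and only if $\sigma_k(\F)>0$.
\end{prop}

The second is the strong complement property of Bandeira, Cahill, Mixon and Nelson, in the form given by Balan and Wang.

\begin{prop}[\cite{BCMN,BW}]\label{prop-SCP}
Every frame for $\R^n$ satisfies $\sigma_n(\F)\le\omega_n(\F)\le\sqrt2\,\sigma_n(\F)$.
\end{prop}

The first statement gives no estimate of stability, and the second concerns only the whole space. They leave open how large a subspace can be if a given frame is to do phase retrieval on it with a stability constant that stays bounded as the dimension grows. Our main result, Theorem \ref{thm-main}, answers this for every real frame. It implies that if $\F$ has upper bound one and $0<\varepsilon<1$, then
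\begin{equation}\label{eq-intro}
c(\varepsilon)\,\sigma_k(\F)^{1+\varepsilon}\le\omega_\ell(\F)\le\sqrt2\,\sigma_\ell(\F),
\qquad \ell=\lceil(1-\varepsilon)k\rceil ,
\end{equation}
where $c(\varepsilon)>0$ does not depend on $\F$, $N$, $n$ or $k$. Some loss in the dimension is unavoidable (Example \ref{ex-basis}). We do not know whether the loss in the exponent is.

We regard \eqref{eq-intro} as a min-max theorem. By the Courant--Fischer formula, $\sigma_k$ is the lower frame bound that can be secured on one side of a partition when the subspace is chosen after the partition. For $\omega_k$, a single subspace must serve all $2^N$ partitions. This causes no trouble for injectivity, since finitely many null sets can be avoided. For stability, a direct union bound gives a constant that decays exponentially in $N/k$. This is a serious loss, because even a phase-retrievable frame with no removable vector can have $n(n+1)/2$ elements \cite[Theorem 2.1]{HJLS}. We show instead that exponentially many pairs of ellipsoids, with an exponent linear in $n$, account for all the unstable pairs of signals.

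When $k$ is proportional to $n$, a lower bound of the form \eqref{eq-intro} holds for most subspaces. Thus the existence of one uniformly stable subspace forces most slightly smaller subspaces to be uniformly stable. A similar phenomenon is known for sections of convex bodies \cite{GMT,Ver}. We will see that it fails for complex frames. What holds over both fields is an analogue of Kashin's theorem \cite{Kas}: {\it every} Parseval frame is uniformly stable on most subspaces of dimension $(1/2-\varepsilon)n$ if $\K=\R$, and of dimension $(1/4-\varepsilon)n$ if $\K=\C$ (Theorem \ref{thm-parseval}).

For a real orthonormal basis, the last statement is essentially the theorem of Balan and Wang on Gaussian frames of redundancy greater than two \cite[Section 5]{BW}. Amir, Bendory, Dym and Edidin \cite{ABDE} proved bi-Lipschitz bounds on generic subspaces for Fourier magnitudes and their analogues over compact groups, by a compactness argument that does not estimate the constants. Infinite-dimensional subspaces of function spaces that do stable phase retrieval are constructed in \cite{FOPT}. Our main lemma combines the idea of containers \cite{BMS,ST} with leverage score sampling and the determinant potential used in online row sampling \cite{CMP}. For Parseval frames we use the geometric Brascamp--Lieb inequality, following Ball's use of it for volume estimates \cite{Ball}.

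In the last section we settle two algebraic questions from \cite{HJLS}. We find all the dimensions of maximal PR-subspaces of a real frame, and we show that the greatest length of a frame with exact PR-redundancy and $d(\F)=k$ is $n(n+1)/2-(n-k)^2$.

The following two known reductions will be used throughout. Part (i) is from \cite[Theorem 4.3]{BW} and part (ii) is from \cite{AAFG,FOPT}.

\begin{lem}\label{lem-basic}
Let $\F$ be a finite sequence in $H$ and let $M$ be a nonzero subspace.
\begin{enumerate}
\item[(i)] If $\K=\R$, then $\omega_\F(M)^2$ is the minimum of $\sum_i\min\{\ip{u}{f_i}^2,\ip{v}{f_i}^2\}$ over all unit vectors $u,v\in M$.
\item[(ii)] Over either field, $\omega_\F(M)$ is the minimum of $\||\Theta x|-|\Theta y|\|$ over all $x,y\in M$ with $x\perp y$ and $\|x\|^2+\|y\|^2=1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $u=x+y$ and $v=x-y$. Then $\rho(x,y)=\min\{\|u\|,\|v\|\}$, and $\||\Theta x|-|\Theta y|\|^2$ is the stated sum. Shortening the longer of $u,v$ does not increase this sum.

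(ii) Let $\rho(x,y)>0$. We may assume $\ip{x}{y}\ge0$. Write $x=u+v$ and $y=u-v$, so that $\ip{u}{v}$ is real and $s=\|v\|/\|u\|\in(0,1]$. The vectors $x'=su+v$ and $y'=su-v$ are orthogonal, and $\rho(x',y')=2\|v\|=\rho(x,y)$. For scalars $a,b$, not both zero,
\[
\big||sa+b|-|sa-b|\big|=\frac{4|\mathrm{Re}(a\bar b)|}{|a+b/s|+|a-b/s|}\le\big||a+b|-|a-b|\big|,
\]
because the denominator is an even convex function of $1/s$. So orthogonal pairs suffice, and the claim follows by scaling and compactness.
\end{proof}

\section{A Min-max Theorem for Real Frames}

In this section $H=\R^n$. A {\it random subspace} is always uniformly distributed among the subspaces of the given dimension.

\begin{theo}\label{thm-main}
Let $\F$ be a frame for $\R^n$ with upper bound one. Let $1\le\ell\le k\le n$ and $q\ge1$ be integers, and put $g=k-\ell+1$. Then
\begin{equation}\label{eq-main}
e^{-106\,qk/g}\,\sigma_k(\F)^{1+1/q}\le\omega_\ell(\F)\le\sqrt2\,\sigma_\ell(\F).
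\end{equation}
Moreover, with probability at least $1-e^{-qn}$, a random $\ell$-dimensional subspace $M$ satisfies
\begin{equation}\label{eq-random}
\omega_\F(M)\ge e^{-52\,qn/g}\,\sigma_k(\F)^{1+1/q}.
\end{equation}
\end{theo}

The choice $q=\lceil1/\varepsilon\rceil$ gives \eqref{eq-intro} with $c(\varepsilon)=e^{-212/\varepsilon^2}$. Taking $\ell=k$ and letting $q$ grow recovers Proposition \ref{prop-HJLS}. The numerical constants have not been optimized.

The proof rests on three lemmas, of which the first is the main one. We call a pair $(u,v)$ of unit vectors {\it $t$-disjoint} if
\[
\sum_{i=1}^N\min\{\ip{u}{f_i}^2,\ip{v}{f_i}^2\}\le t^2 .
\]

\begin{lem}\label{lem-tree}
Let $\F$ have upper bound one, let $0<t\le1$, and let $p\ge1$ be an integer. There is a random collection $\mathcal C$ of at most $4^{n(p+1)}$ pairs of positive definite operators, defined on a finite probability space, with the following properties.
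\begin{enumerate}
\item[(a)] Every $(P,Q)\in\mathcal C$ satisfies
\begin{equation}\label{eq-terminal}
\sum_{i=1}^N\min\{\ip{P^{-1}f_i}{f_i},\ip{Q^{-1}f_i}{f_i}\}\le n .
\end{equation}
\item[(b)] For each fixed $t$-disjoint pair $(u,v)$, with probability at least $1/2$ some $(P,Q)\in\mathcal C$ satisfies
\[
\ip{Pu}{u}+\ip{Qv}{v}\le400\,p\,t^{2-2/p}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\theta=16\,t^{-2/p}$ and $T=2n(p+1)$. The proof has three steps.

(I). {\it The construction.} We grow a random binary tree whose nodes are labeled by pairs $(P,Q)$. The root has label $(t^2I,t^2I)$. At a node with label $(P,Q)$, set
\[
\tau_i=\min\{\ip{P^{-1}f_i}{f_i},\ip{Q^{-1}f_i}{f_i}\},\qquad\tau=\sum_{i=1}^N\tau_i .
\]
If $\tau\le n$, or if the node has depth $T$, it is a leaf. Otherwise we use fresh randomness to choose an index $i$ with probability $\tau_i/\tau$, and give the node two children, labeled
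\[
\Big(P+\frac{\theta}{\tau_i}f_i\otimes f_i,\ Q\Big)\qquad\text{and}\qquad
\Big(P,\ Q+\frac{\theta}{\tau_i}f_i\otimes f_i\Big).
\]
Let $\mathcal C$ consist of the labels of the leaves with $\tau\le n$. Then (a) holds and $|\mathcal C|\le2^T$.

(II). {\it The path of a pair.} Fix a $t$-disjoint pair $(u,v)$. Start at the root. At a node where the index $i$ was chosen, move to the first child if $|\ip{u}{f_i}|\le|\ip{v}{f_i}|$, and to the second child otherwise. Along this path consider
\[
a=\ip{Pu}{u}+\ip{Qv}{v},\qquad b=\tr P+\tr Q .
\]
A step is made only when $\tau>n$. Conditionally on the path so far, the expected increase of $a$ in the next step is
\[
\sum_{i:\,\tau_i>0}\frac{\tau_i}{\tau}\cdot\frac{\theta}{\tau_i}\min\{\ip{u}{f_i}^2,\ip{v}{f_i}^2\}\le\frac{\theta t^2}{n}.
\]
In the same way the expected increase of $b$ is $\theta\tr S/\tau\le\theta$. There are at most $T$ steps, so the final values $a_*,b_*$ satisfy
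\begin{align*}
\E a_*&\le2t^2+2(p+1)\theta t^2\le3(p+1)\theta t^2,\\
\E b_*&\le2nt^2+2n(p+1)\theta\le3n(p+1)\theta .
\end{align*}
By Markov's inequality, with probability at least $1/2$ we have both
\begin{equation}\label{eq-markov}
a_*\le12(p+1)\theta t^2\qquad\text{and}\qquad b_*\le12n(p+1)\theta .
\end{equation}

(III). {\it The path is short.} We have
\[
\det\Big(P+\frac{\theta}{\tau_i}f_i\otimes f_i\Big)
=\Big(1+\frac{\theta}{\tau_i}\ip{P^{-1}f_i}{f_i}\Big)\det P\ge(1+\theta)\det P,
\]
and likewise for $Q$. Hence each step multiplies $\det P\det Q$ by at least $1+\theta$, whichever child is taken. If the path had $T$ steps, the arithmetic-geometric mean inequality for the $2n$ eigenvalues of the final pair would give
\[
\frac{b_*}{2n}\ge t^2(1+\theta)^{p+1}\ge t^2\theta^{p+1}=16^p\,\theta\ge8(p+1)\theta .
\]
This is incompatible with \eqref{eq-markov}. So, when \eqref{eq-markov} holds, the path ends at a leaf of depth less than $T$, and the label of that leaf belongs to $\mathcal C$. Since $12(p+1)\theta t^2\le400\,p\,t^{2-2/p}$, this proves (b).
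\end{proof}

The next lemma says that one of the two ellipsoids in each pair is thin in many directions.

\begin{lem}\label{lem-thin}
Suppose that $\sigma=\sigma_k(\F)>0$ and that the positive definite operators $P,Q$ satisfy \eqref{eq-terminal}. Then, for $B=P$ or for $B=Q$,
\[
\lambda_{k-h+1}(B)\ge h\sigma^2/n\qquad(1\le h\le k).
\]
\end{lem}

\begin{proof}
Let $\Lambda=\{i:\ip{P^{-1}f_i}{f_i}\le\ip{Q^{-1}f_i}{f_i}\}$. Then \eqref{eq-terminal} reads
\[
\tr(P^{-1}S_\Lambda)+\tr(Q^{-1}S_{\Lambda^c})\le n .
\]
One of $\lambda_k(S_\Lambda)$ and $\lambda_k(S_{\Lambda^c})$ is at least $\sigma^2$. Suppose it is the first, the other case being the same. Then $S_\Lambda\ge\sigma^2\Pi$ for an orthogonal projection $\Pi$ of rank $k$. By Ky Fan's principle, $\tr(P^{-1}\Pi)$ is at least the sum of the $k$ smallest eigenvalues of $P^{-1}$. Therefore
\[
\frac n{\sigma^2}\ge\tr(P^{-1}\Pi)\ge\sum_{j=1}^k\frac1{\lambda_j(P)}\ge\frac h{\lambda_{k-h+1}(P)} .\qedhere
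\]
\end{proof}

We recall the usual volumetric bounds. For $0<\delta\le1$, the unit ball of $\R^D$ has a $\delta$-net with at most $(3/\delta)^D$ points, and the unit sphere has one with at most $2D(1+2/\delta)^{D-1}\le6^D\delta^{1-D}$ points.

\begin{lem}\label{lem-escape}
Let $\Pi$ be an orthogonal projection of rank $r\ge\ell$ on $\R^n$, and let $0<\delta\le1$. The probability that a random $\ell$-dimensional subspace contains a unit vector $w$ with $\|\Pi w\|\le\delta$ is at most $e^{5n}\delta^{\,r-\ell+1}$.
\end{lem}

\begin{proof}
Let $\gamma$ be a standard Gaussian vector. Then $w_0=\gamma/\|\gamma\|$ is uniform on the sphere and independent of $\|\gamma\|$, and $\Prob(\|\gamma\|^2\le2n)\ge1/2$. Hence
\[
\Prob(\|\Pi w_0\|\le2\delta)\le2\,\Prob(\|\Pi\gamma\|^2\le8\delta^2n)
\le2e^n\,\E e^{-\|\Pi\gamma\|^2/(8\delta^2)}\le2e^n(2\delta)^r .
\]
Now rotate a fixed $\ell$-dimensional subspace at random, together with a $\delta$-net of its unit sphere. If $w$ exists, then some net point $w_0$ has $\|\Pi w_0\|\le2\delta$. The probability of this is at most $6^\ell\delta^{1-\ell}\cdot2e^n(2\delta)^r\le e^{5n}\delta^{\,r-\ell+1}$.
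\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(I). {\it The upper bound.} Let $\Lambda$ attain the minimum defining $\sigma_\ell(\F)$, and let $\dim M=\ell$. By the Courant--Fischer formula, $M$ contains unit vectors $u,v$ such that $\ip{S_\Lambda u}{u}$ and $\ip{S_{\Lambda^c}v}{v}$ are both at most $\sigma_\ell(\F)^2$. Lemma \ref{lem-basic}(i) gives $\omega_\F(M)^2\le2\sigma_\ell(\F)^2$.

(II). {\it Random subspaces.} We may assume that $\sigma=\sigma_k(\F)>0$. Note that $\sigma\le1$. Put
\[
R=n/g,\qquad p=q+1,\qquad t=\big(\sigma e^{-26qR}\big)^{1+1/q},\qquad\delta=e^{-22qR}.
\]
Then $t^{2-2/p}=\sigma^2e^{-52qR}$, and $t$ is at least the right-hand side of \eqref{eq-random}. It is enough to show that $\Prob(\omega_\F(M)\le t)\le e^{-qn}$.

Take $\mathcal C$ from Lemma \ref{lem-tree}, independently of $M$. Let $h=\lceil g/2\rceil$ and $r=k-h+1$, so that $r\ge\ell$ and $r-\ell+1\ge g/2$. For each $(P,Q)\in\mathcal C$, choose $B$ as in Lemma \ref{lem-thin}, and let $\Pi_{P,Q}$ project onto the span of $r$ leading eigenvectors of $B$. Then
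\[
B\ge\frac{\sigma^2}{2R}\,\Pi_{P,Q}.
\]
Let $\mathcal E$ be the event that $M$ contains a unit vector $w$ with $\|\Pi_{P,Q}w\|\le\delta$ for some $(P,Q)\in\mathcal C$. Conditioning on $\mathcal C$ and applying Lemma \ref{lem-escape}, we get
\[
\Prob(\mathcal E)\le4^{n(q+2)}e^{5n}\delta^{g/2}=4^{n(q+2)}e^{5n-11qn}\le\tfrac12e^{-qn}.
\]

Next condition on $M$, and suppose that $\omega_\F(M)\le t$. By Lemma \ref{lem-basic}(i), $M$ contains a $t$-disjoint pair $(u,v)$. With probability at least $1/2$ there is a pair $(P,Q)$ as in Lemma \ref{lem-tree}(b). Let $w=u$ if $B=P$, and $w=v$ otherwise. Since $qR\ge1$,
\[
\|\Pi_{P,Q}w\|^2\le\frac{2R}{\sigma^2}\ip{Bw}{w}\le1600\,qR\,e^{-52qR}\le e^{-44qR}=\delta^2,
\]
so $\mathcal E$ occurs. Consequently $\Prob(\omega_\F(M)\le t)\le2\,\Prob(\mathcal E)\le e^{-qn}$.

(III). {\it Removing the dependence on $n$.} If $n<2k$, the lower bound in \eqref{eq-main} follows from \eqref{eq-random}. Otherwise let $H_0$ be spanned by $2k-1$ leading eigenvectors of $S$, let $P_0$ be the projection onto $H_0$, and let $\F_0=\{P_0f_i\}$. This is a frame for $H_0$ with upper bound one, and $\omega_{\F_0}(M)=\omega_\F(M)$ for $M\subseteq H_0$. For every $\Lambda$, Weyl's inequality gives
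\[
\lambda_{2k}(S)\le\lambda_{2k-1}(P_0SP_0)\le\lambda_k(P_0S_\Lambda P_0)+\lambda_k(P_0S_{\Lambda^c}P_0),
\]
and so $\lambda_{2k}(S)\le2\sigma_k(\F_0)^2$. In the decomposition
\[
\Theta_\Lambda\Theta_\Lambda^*=\Theta_\Lambda P_0\Theta_\Lambda^*+\Theta_\Lambda(I-P_0)\Theta_\Lambda^*
\]
the last term has norm at most $\lambda_{2k}(S)$. Thus $\lambda_k(S_\Lambda)\le\lambda_k(P_0S_\Lambda P_0)+\lambda_{2k}(S)$ for every $\Lambda$, and it follows that $\sigma_k(\F)^2\le3\sigma_k(\F_0)^2$. Applying \eqref{eq-random} to $\F_0$, we obtain
\[
\omega_\ell(\F)\ge\tfrac13e^{-104\,qk/g}\sigma_k(\F)^{1+1/q}\ge e^{-106\,qk/g}\sigma_k(\F)^{1+1/q}.\qedhere
\]
\end{proof}

For a sequence of frames, the theorem identifies the exact fraction of the dimension on which uniformly stable phase retrieval is possible.

\begin{coro}\label{cor-rate}
Let $\F_n$ be frames for $\R^n$ with upper bound one, where $n$ runs through an infinite set. For $0<\alpha\le1$ put $k=\lceil\alpha n\rceil$, and consider the conditions
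\begin{enumerate}
\item[(i)] $\liminf\sigma_k(\F_n)>0$;
\item[(ii)] $\liminf\omega_k(\F_n)>0$;
\item[(iii)] for some $c>0$, a random $k$-dimensional subspace $M$ satisfies $\omega_{\F_n}(M)\ge c$ with probability tending to one.
\end{enumerate}
The supremum of the admissible $\alpha$, taken to be zero if there are none, is the same for all three conditions.
\end{coro}

\begin{proof}
Condition (iii) implies (ii), and (ii) implies (i) by \eqref{eq-main}. By \eqref{eq-random}, condition (i) for $\alpha$ implies (iii) for every smaller positive number.
\end{proof}

We call this supremum the {\it stable rate} of the sequence. For Parseval frames it is at least $1/2$, because $\lambda_k(S_\Lambda)+\lambda_k(S_{\Lambda^c})\ge1$ when $2k-1\le n$. The first example below shows that the constant in \eqref{eq-main} has to depend on $k/g$. The other two show that the stable rate can be $1/2$ for phase-retrievable frames, and $1$ for frames that are not phase-retrievable.

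\begin{exam}\label{ex-basis}
Let $\F$ be the standard basis of $\R^{2k-1}$, so that $\sigma_k(\F)=1$. Let $\dim M=\ell\le k$. Choose a unit vector $u\in M$ vanishing on $\ell-1$ coordinates. Among the other $2k-\ell$ coordinates take the $\ell-1$ on which $|u|$ is largest, and choose a unit vector $v\in M$ vanishing there. The remaining $2g-1$ coordinates carry at most their proportional share of $\|u\|^2$. Hence
\[
\omega_\ell(\F)^2\le\frac{2g-1}{2k-\ell}\le\frac{2g}k .
\]
For $\ell=k$, the stability of a random subspace in fact decays exponentially in $k$ \cite{Hag,Shm}, which is the order of the bound \eqref{eq-random}.
\end{exam}

\begin{exam}
Let $H$ be the space of real trigonometric polynomials of degree at most $m$ with the normalized $L^2$-norm, so that $n=2m+1$. Let $N\ge2n$ be even, and define $f_j$ by $\ip{x}{f_j}=N^{-1/2}x(2\pi j/N)$. This frame is Parseval and any $n$ of its vectors are independent, so $d(\F)=n$.

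If $i$ and $j$ have cyclic distance $s\ge1$, the formula for the Dirichlet kernel gives $|\ip{f_i}{f_j}|\le\min\{n/N,1/(2s)\}$. Let $\Lambda$ consist of $N/2$ consecutive indices, and write $\mu_j=\lambda_j(S_\Lambda)$. At most $2s$ pairs in $\Lambda\times\Lambda^c$ have distance $s$, so
\[
\sum_j\mu_j(1-\mu_j)=\sum_{i\in\Lambda,\,j\notin\Lambda}\ip{f_i}{f_j}^2\le3+\log n .
\]
Since $\sum_j\mu_j=n/2$, the left-hand side is at least $\mu_k\sum_{j\le k}(1-\mu_j)\ge\mu_k(k-n/2)$. The same applies to $\Lambda^c$. Thus $\sigma_k(\F)^2\le(3+\log n)/(k-n/2)$ for $k>n/2$. The stable rate is exactly $1/2$, however large the oversampling.
\end{exam}

\begin{exam}
Let $\xi$ be a finitely valued random vector in $\R^n$ with $\E\,\xi\otimes\xi=I$. The vectors $\Prob(\xi=a)^{1/2}a$ form a Parseval frame $\F$. Suppose that $\Var\|\Pi\xi\|^2\le j^2/4$ for every orthogonal projection $\Pi$ of rank $j$. One side $\Lambda$ of any partition is an event of probability at least $1/2$. If $\Pi$ projects onto the last $j$ eigenvectors of $S_\Lambda$, then
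\[
j\lambda_{n-j+1}(S_\Lambda)\ge\E\,\mathbf 1_\Lambda\|\Pi\xi\|^2
\ge\tfrac12j-\tfrac12\big(\Var\|\Pi\xi\|^2\big)^{1/2}\ge\tfrac14j .
\]
Hence $\sigma_{n-j+1}(\F)\ge1/2$.

If the coordinates of $\xi$ are centered and four-wise independent, with fourth moments at most $\beta$, then $\Var\|\Pi\xi\|^2\le(\beta+1)j$. So any $j\ge4(\beta+1)$ will do, and the stable rate is $1$ whenever $\beta=o(n)$. This covers sign vectors, which cannot distinguish $e_1$ from $e_2$, and sparse sign vectors whose expected number of nonzero entries tends to infinity. For stability on the whole space in the independent case, see \cite{ADRT}.
\end{exam}

\noindent{\bfseries Question.} Does \eqref{eq-intro} remain true with $\sigma_k(\F)$ in place of $\sigma_k(\F)^{1+\varepsilon}$?

\section{Stable Subspaces for Real and Complex Parseval Frames}

For an orthonormal basis, a generic $\ell$-dimensional subspace is a PR-subspace if $n\ge2\ell-1$ in the real case \cite{BCE}, and if $n\ge4\ell-4$ in the complex case \cite{CEHV}. We show that in the same ranges there is a stability bound common to all Parseval frames.

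\begin{theo}\label{thm-parseval}
Let $\F$ be a Parseval frame for $\K^n$ and let $\ell\ge2$. Put $\nu=2\ell-2$ if $\K=\R$, and $\nu=4\ell-5$ if $\K=\C$. If $n>\nu$, then with probability at least $1-e^{-n}$ a random $\ell$-dimensional subspace $M$ satisfies
\[
\omega_\F(M)\ge\exp\Big(-\frac{15\,n}{n-\nu}\Big).
\]
\end{theo}

An orthonormal basis shows that the fractions $1/2$ and $1/4$ cannot be increased. For such a basis, an $\ell$-dimensional PR-subspace can exist only if $n\ge2\ell-1$ in the real case \cite{BCE}, and only if $n\ge4\ell-O(\log\ell)$ in the complex case \cite{HMW}.

We use the geometric Brascamp--Lieb inequality \cite{Ball,Bar}. It states that if $P_i$ are the orthogonal projections onto subspaces $E_i$ of a real Euclidean space $E$, and $\sum_ic_iP_i=I$ with $c_i>0$, then
\begin{equation}\label{eq-BL}
\int_E\prod_ih_i(P_ix)^{c_i}\,dx\le\prod_i\Big(\int_{E_i}h_i\Big)^{c_i}
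\end{equation}
for all nonnegative integrable functions $h_i$ on $E_i$. A standard Gaussian scalar $\xi\in\K$ is normalized by $\E|\xi|^2=1$.

\begin{lem}\label{lem-BL}
Let $\F$ be a Parseval frame for $\K^n$ and let $\gamma$ be a standard Gaussian vector. For every $z\in\R^N$ and $s>0$,
\[
\Prob\big(\||\Theta\gamma|-z\|\le s\sqrt n\big)\le(5s)^n .
\]
\end{lem}

\begin{proof}
We may discard the indices with $f_i=0$. Put $c_i=\|f_i\|^2$ and $E_i=\K f_i$, regarded as a real subspace. Then $\sum c_iP_i=I$ and $\sum c_i=n$. Let $\varphi_i(r)=\exp(-(r-z_i/\|f_i\|)^2/s^2)$, and let $h_i(x)$ be $\varphi_i(\|x\|)$ times the standard Gaussian density on $E_i$. The Gaussian factors in \eqref{eq-BL} multiply to the density of $\gamma$, so
\[
\E\exp\big(-\||\Theta\gamma|-z\|^2/s^2\big)\le\prod_i\big(\E\varphi_i(|\xi|)\big)^{c_i}.
\]
Over either field the density of $|\xi|$ is at most one. Hence $\E\varphi_i(|\xi|)\le s\sqrt\pi$. Markov's inequality bounds the required probability by $(e\sqrt\pi\,s)^n\le(5s)^n$.
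\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-parseval}]
Let $M$ be the range of an $n\times\ell$ matrix $G$ with independent standard Gaussian entries. The usual estimate for the norm of a Gaussian matrix gives $\|G\|\le8\sqrt n$ with probability at least $1-e^{-2n}$. Put $\delta=e^{-14n/(n-\nu)}$ and
\[
\psi(x,y)=\big\||\Theta Gx|-|\Theta Gy|\big\|\qquad(x,y\in\K^\ell).
\]
This function is $\|G\|$-Lipschitz in each variable, and it is unchanged when either variable is multiplied by a unimodular scalar.

Let $\mathcal P$ be the set of pairs $(x,y)$ with $\|x\|=1$, $\|y\|\le1$ and $x\perp y$. We construct a finite subset $\mathcal N$ of $\mathcal P$. In the real case, let $x_0$ run through a $\delta$-net of the sphere, and let $y_0$ run through a $\delta$-net of the unit ball of $x_0^\perp$. In the complex case do the same, but only for vectors $x_0$ with real first coordinate, and vectors $y_0$ with real first coordinate in a fixed orthonormal basis of $x_0^\perp$. The sphere and the ball then have real dimensions $2\ell-2$ and $2\ell-3$. In both cases
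\[
|\mathcal N|\le18^{2\ell}\delta^{-\nu}\le e^{6n}\delta^{-\nu}.
\]
If $(x,y)\in\mathcal P$ and $\|x-x_0\|\le\delta$, then projecting $y$ onto $x_0^\perp$ moves it by at most $\delta$. So, after multiplying $x$ and $y$ by suitable unimodular scalars, we can find $(x_0,y_0)\in\mathcal N$ with $\|x-x_0\|\le\delta$ and $\|y-y_0\|\le2\delta$.

For $(x_0,y_0)\in\mathcal N$, the vector $Gx_0$ is standard Gaussian and independent of $Gy_0$. By Lemma \ref{lem-BL}, the probability that $\psi\le32\delta\sqrt n$ somewhere on $\mathcal N$ is at most
\[
e^{6n}\delta^{-\nu}(160\,\delta)^n\le e^{12n}\delta^{\,n-\nu}=e^{-2n}.
\]
Thus, with probability at least $1-2e^{-2n}\ge1-e^{-n}$, we have $\|G\|\le8\sqrt n$ and $\psi\ge8\delta\sqrt n$ on all of $\mathcal P$. Since $\rho\le\sqrt2$ on $\mathcal P$, Lemma \ref{lem-basic}(ii) applied to $\{G^*f_i\}$ then gives
\[
\psi(x,y)\ge\frac{8\delta\sqrt n}{\sqrt2}\,\rho(x,y)\ge\frac{\delta}{\sqrt2}\,\rho(Gx,Gy)\qquad(x,y\in\K^\ell).
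\]
Hence $\omega_\F(M)\ge\delta/\sqrt2\ge e^{-15n/(n-\nu)}$.
\end{proof}

\begin{coro}
Let $\F$ be a Parseval frame for $\K^n$ with $n\ge5$. Then $\K^n$ is an orthogonal sum of three subspaces if $\K=\R$, and of five if $\K=\C$, on each of which $\omega_\F\ge e^{-75}$.
\end{coro}

\begin{proof}
Rotate at random an orthogonal decomposition whose dimensions differ by at most one. A one-dimensional summand has $\omega_\F=1$. For any other summand $n-\nu\ge n/5$. The total probability of failure is at most $5e^{-n}<1$.
\end{proof}

By Example \ref{ex-basis}, two real summands do not suffice for any universal constant. We now show that Corollary \ref{cor-rate} is a real phenomenon. For complex frames the best subspaces and the random ones can have different thresholds.

\begin{prop}
There are a constant $c>0$ and frames $\F$ for $\C^n$ with upper bound one, for all large even $n$, such that $\omega_{n-2}(\F)\ge c$, while a random subspace of codimension $\lfloor cn\rfloor$ fails to be a PR-subspace with probability tending to one.
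\end{prop}

\begin{proof}
Write $\C^n=\C^{m+1}\oplus\C^{m+1}$, with basis $e_0,\ldots,e_m$ in each summand. Projecting an orthonormal basis of $\C^{5(m+1)}$ onto a subspace given by Theorem \ref{thm-parseval}, we get a Parseval frame $\{a_j\}$ for $\C^{m+1}$ with $\omega\ge e^{-75}$ on the whole space. Let $\F$ consist of the vectors
\[
(a_j,\lambda a_j)\quad(\lambda^4=1)\qquad\text{and}\qquad(e_0/\sqrt m,\ e_j)\quad(1\le j\le m).
\]
Then $4I\le S\le6I$, so it suffices to treat this frame and rescale it.

Let $M_0$ be the subspace on which both zeroth coordinates vanish. Take orthogonal vectors $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in $M_0$ with $\|x\|^2+\|y\|^2=1$, and put $\eta=\||\Theta x|-|\Theta y|\|$. The operator $X=x\otimes x-y\otimes y$ has trace norm $\|X\|_1=1$ and at most one positive eigenvalue. Denote its blocks by $X_{ab}$. The first family of vectors gives $\rho(x_1+\lambda x_2,y_1+\lambda y_2)=O(\eta)$, and hence
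\[
\|X_{11}+X_{22}+\bar\lambda X_{12}+\lambda X_{21}\|_1=O(\eta)\qquad(\lambda^4=1),
\]
with absolute implied constants. Averaging against $1$, $\lambda$ and $\bar\lambda$ shows that $X$ is within $O(\eta)$ of $D=(-X_{22})\oplus X_{22}$ in trace norm. The eigenvalues of $D$ are $\pm s_j$, where $s_1\ge s_2\ge\cdots$ are the singular values of $X_{22}$. By the inequality $\sum_j|\lambda_j(X)-\lambda_j(D)|\le\|X-D\|_1$, we get $\sum_{j\ge2}s_j=O(\eta)$. As $\|D\|_1\ge1-O(\eta)$, it follows that $|\tr X_{22}|\ge1/2-O(\eta)$. The second family gives $|\|x_2\|-\|y_2\||\le\eta$, so $|\tr X_{22}|\le2\eta$. Thus $\eta$ is bounded below, and so is $\omega_\F(M_0)$ by Lemma \ref{lem-basic}(ii).

On the other hand, if $z=(\sqrt m,\zeta_1,\ldots,\zeta_m)$ with all $|\zeta_j|=1$, then the orthogonal vectors $(z,0)$ and $(0,z)$ have the same magnitudes. Realize a random subspace $M$ of codimension $r=\lfloor cn\rfloor$ as the kernel of a Gaussian matrix. Both vectors lie in $M$ exactly when
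\[
w:=\sqrt m\,\gamma_0+\sum_{j=1}^m\zeta_j\gamma_j=0,
\]
where $\gamma_0,\ldots,\gamma_m$ are independent standard Gaussian vectors in $\C^{2r}$. If $c$ is small, then with probability tending to one we have $\|\gamma_0\|\le\sqrt m/8$ and
\[
\sum_{j=1}^m|\ip{\gamma_j}{v}|^2\le64m\|v\|^2,\qquad\sum_{j=1}^m|\ip{\gamma_j}{v}|\ge\frac m2\|v\|\qquad(v\in\C^{2r}).
\]
For the last bound, note that at a fixed unit vector the sum exceeds $0.8m$ except with probability exponentially small in $m$, and use a $1/40$-net.

Choose the $\zeta_j$ to minimize $\|w\|^2$, and put $\beta_j=\ip{\zeta_j\gamma_j}{w}$. Differentiating in the arguments of the $\zeta_j$ shows that every $\beta_j$ is real, and that
\[
\Big\|\sum_jh_j\zeta_j\gamma_j\Big\|^2\ge\sum_jh_j^2\beta_j\qquad(h\in\R^m).
\]
Any $4r+1$ vectors of $\C^{2r}$ are dependent over $\R$, so at most $4r$ of the $\beta_j$ are positive. By the Cauchy--Schwarz inequality their sum is at most $16\sqrt{rm}\,\|w\|$. Therefore
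\[
\|w\|^2=\sqrt m\,\mathrm{Re}\ip{\gamma_0}{w}+\sum_j\beta_j\le\Big(\frac m8-\frac m2+32\sqrt{rm}\Big)\|w\|.
\]
For small $c$ the bracket is negative, and so $w=0$.
\end{proof}

\section{Maximal Subspaces and Exact PR-redundancy}

We return to real frames. A PR-subspace is {\it maximal} if no larger PR-subspace contains it. Han, Juste, Li and Sun asked for the possible dimensions of maximal PR-subspaces of a given frame. They found them for bases, where the relevant quantity is the size of a support \cite[Proposition 3.1 and Section 4]{HJLS}. For a general frame the size has to be replaced by a rank. For $x\ne0$, put
\[
r(x)=\dim\mathrm{span}\{f_i:\ip{x}{f_i}\ne0\}.
\]

\begin{theo}
Let $\F$ be a frame for $\R^n$. A $k$-dimensional PR-subspace $M$ is maximal if and only if $k=d(\F)$ or $r(x)=k$ for some nonzero $x\in M$. The set of dimensions of maximal PR-subspaces is
\[
\big\{\min\{r(x),d(\F)\}:x\ne0\big\}.
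\]
\end{theo}

\begin{proof}
By Lemma \ref{lem-basic}(i), $M$ is a PR-subspace exactly when every partition has a side $\Lambda$ with $\Theta_\Lambda$ injective on $M$. Splitting the indices according to the support of $\Theta x$, we see that a PR-subspace containing $x\ne0$ has dimension at most $r(x)$. Its dimension is also at most $d(\F)$. So the stated condition implies maximality.

Conversely, suppose that $k<d(\F)$ and that $r(x)>k$ for all nonzero $x\in M$. We claim that every partition has a side $\Lambda$ such that $\Theta_\Lambda$ is injective on $M$ and has rank greater than $k$. If both sides are injective on $M$, this follows from $k<d(\F)$. If $\Theta_{\Lambda^c}x=0$ for some nonzero $x\in M$, then $\Theta_\Lambda$ is injective on $M$ and $\rank\Theta_\Lambda\ge r(x)>k$. This proves the claim. For each of the chosen sides, $M+\ker\Theta_\Lambda$ is a proper subspace. If $y$ avoids these finitely many subspaces, then every chosen $\Theta_\Lambda$ is injective on $M+\R y$. Hence $M$ is not maximal.

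Now let $x\ne0$ and $k=\min\{r(x),d(\F)\}$. Every partition has a side $\Lambda$ with $\Theta_\Lambda x\ne0$ and $\rank\Theta_\Lambda\ge k$: take the side containing the support of $\Theta x$ if there is one, and a side of largest rank otherwise. Starting from $\R x$ and adding vectors as above, we reach a $k$-dimensional subspace on which all these maps are injective. It is a maximal PR-subspace by the first part. Finally, a generic $x$ has $r(x)=n$, so the displayed set contains $d(\F)$, and the characterization shows that no other dimensions occur.
\end{proof}

In the terminology of \cite{HJLS}, a frame has {\it exact PR-redundancy} if for each $i$ there is a symmetric operator $A$ of rank at most two such that $\ip{Af_j}{f_j}\ne0$ precisely when $j=i$. The operators $f_i\otimes f_i$ are then linearly independent. The following result answers the Question at the end of \cite[Section 3]{HJLS}.

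\begin{theo}
Let $n/2\le k\le n$. The greatest length of a frame $\F$ for $\R^n$ with exact PR-redundancy and $d(\F)=k$ is $n(n+1)/2-(n-k)^2$.
\end{theo}

\begin{proof}
If $d(\F)=k$, then for some $\Lambda$ there are subspaces $U\subseteq\ker\Theta_\Lambda$ and $V\subseteq\ker\Theta_{\Lambda^c}$ of dimension $n-k$. Since $\F$ spans, $U\cap V=\{0\}$. The operators $u\otimes v+v\otimes u$ with $u\in U$ and $v\in V$ therefore span a space of dimension $(n-k)^2$. This space is orthogonal to all the independent operators $f_i\otimes f_i$, which gives the upper bound.

For the construction, take disjoint sets $J_1,J_2\subseteq\{1,\ldots,n\}$ of size $n-k$. Let $\F$ consist of all the vectors $e_a$, together with the vectors $e_a-e_b$, $a<b$, for which $\{a,b\}$ does not meet both $J_1$ and $J_2$. This frame has the stated length. The quadratic form $x_ax_b$ is nonzero on $\F$ only at $e_a-e_b$, and the form $x_a\sum_bx_b$ is nonzero only at $e_a$. Both have rank at most two, so $\F$ has exact PR-redundancy.

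Each vector of $\F$ vanishes on $J_1$ or on $J_2$, so $d(\F)\le k$. The $k$-dimensional space $M$ of vectors vanishing on $J_1$ contains $k(k+1)/2$ vectors of $\F$. The corresponding operators $f_i\otimes f_i$ are independent, and hence span the symmetric operators on $M$. So $M$ is a PR-subspace and $d(\F)=k$.
\end{proof}

\end{document}
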